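# Sharp Convergence Exponents of FAMA for Degenerate, Strongly Convex Conic MPC Problems, and a Root-Exponential Variant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pu, Zeilinger and Jones [2014] bounded the dual gap and the squared primal error of the fast alternating minimization algorithm (FAMA) by $O(k^{-2})$. Their model predictive control (MPC) problems have a positive definite quadratic cost, polytopic and second-order cone constraints, and a Lagrange multiplier. Under the same hypotheses, and also with semidefinite constraints, we show that the unmodified algorithm has an exponent larger than 2 on every fixed problem. If the multiplier set has singularity degree $s\ge1$, both errors are $O(k^{-2-2/(2^s-1)})$, up to a power of $\log k$ when $s=1$. In the worst case over such problems and over bounded sets of starting points, no restart rule or momentum in $[0,1]$ gives a better exponent. We then pass this barrier with a parameter-free extrapolation scheme, built from the same steps, whose errors are $O(e^{-c\sqrt k})$ for every $s$. All constants depend on the problem.

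## 1. INTRODUCTION

An MPC controller solves an optimization problem at every sampling instant, so the convergence speed of its solver matters. FAMA is attractive for this task because it needs only matrix-vector products and projections onto simple cones. It is the method FISTA of Beck and Teboulle [2009] applied to the dual problem. On this basis, Theorem 3.6 of Pu et al. [2014] gives $O(k^{-2})$ bounds on the dual gap and the squared primal error; see also Beck and Teboulle [2014]. For general composite problems only the constant can be improved, and the best one is given in Jang et al. [2023].

Faster rates require geometric information. Under a Lipschitz error bound, Liu et al. [2020] prove $o(k^{-6})$ for FISTA with a step-size below the reciprocal of the Lipschitz constant. Such an error bound can fail when a second-order cone constraint is active at its apex, or when a semidefinite constraint lacks strict complementarity. What remains is Hölderian growth of an order $p>2$, which is controlled by the singularity degree (Sturm [2000], Lourenço [2021]). Drusvyatskiy et al. [2017] use this fact to analyze alternating projections.

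Under growth of order $p$, the rate $O(k^{-2p/(p-2)})$ is known for modified algorithms. Roulet and d'Aspremont [2020] use restarts. Aujol et al. [2024] use the momentum $k/(k+a)$ with $a>5+8/(p-2)$, whereas FAMA corresponds to $a=3$. Apidopoulos et al. [2021] cover $a=3$, but assume a differentiable, sufficiently flat objective with a unique minimizer. This excludes the cone-constrained dual of an MPC problem.

For a positive definite cost and a nonempty multiplier set, the contributions of this work are:

- **Complexity bounds.** The unmodified FAMA has exponent at least $2+2/(2^s-1)$ for singularity degree $s\ge1$, with a logarithmic factor if $s=1$ (Theorem 3.6). Neither strict complementarity nor uniqueness or boundedness of the multipliers is assumed.
- **Extrapolation.** A variant without tuning parameters keeps the bounds of FAMA at half the iteration count, and has error $O(e^{-c\sqrt k})$ on every fixed problem (Theorem 4.1). This is asymptotically faster than all the rates above.
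- **Sharpness.** For each $s\ge1$ there is an MPC problem on which the exponent of Theorem 3.6 is attained, in the worst case over a bounded set of starting points. The lower bound holds for every momentum rule with values in $[0,1]$ (Theorem 5.1).

## 2. FAST ALTERNATING MINIMIZATION ALGORITHM (FAMA) FOR MPC

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\operatorname{ri}$ for the relative interior, $\Pr$ for the Euclidean projection and $\mathcal F^*$ for the dual of a cone $\mathcal F$. Symmetric matrices carry the trace inner product.

The relation $a\lesssim b$ means $a\le Bb$, where $B$ depends only on the problem data, the algorithm parameters and the radius of the bounded set under consideration. The same convention applies to $O(\cdot)$. The value of $B$ may change from line to line.

### 2.2 The algorithm

After elimination of the states, the MPC problem has the following form.

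**Problem 2.1.**
$$\min_u\ u^THu+h^Tu\quad\text{s.t.}\quad Cu-d=\sigma\in K=K_1\times\dots\times K_M .$$
Each $K_i$ is a half-line, a second-order cone of dimension at least three, or a positive semidefinite cone. Polytopic constraints are described by products of half-lines.

**Assumption 2.2.** $H\succ0$, and Problem 2.1 has a solution $u^\star$ with a nonempty set $\Lambda$ of Lagrange multipliers.

Fix $\lambda^\star\in\Lambda$ and put $\sigma^\star=Cu^\star-d$. The minimizer of the Lagrangian and the dual function on $K$ are
$$u(\lambda)=\tfrac12H^{-1}(C^T\lambda-h),\qquad D(\lambda)=-u(\lambda)^THu(\lambda)+d^T\lambda .$$
Let $L=\frac12\lambda_{\max}(CH^{-1}C^T)$. We state FAMA in the form given by Remark 2.7 of Pu et al. [2014]. Our step-size range contains theirs.

**Algorithm 1 (FAMA).** Choose $\hat\lambda^1=\lambda^0\in K$, $\alpha_1\ge1$ and $\tau>0$ with $\tau L\le1$. For $k=1,2,\dots$:

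1. $\hat u^k=u(\hat\lambda^k)$.
2. $\sigma^k=\Pr_K(C\hat u^k-d-\hat\lambda^k/\tau)$.
3. $\lambda^k=\hat\lambda^k+\tau(d-C\hat u^k+\sigma^k)$.
4. $\alpha_{k+1}=(1+\sqrt{1+4\alpha_k^2})/2$ and $\beta_k=(\alpha_k-1)/\alpha_{k+1}$.
5. $\hat\lambda^{k+1}=\lambda^k+\beta_k(\lambda^k-\lambda^{k-1})$.

The primal iterate is $u^{k+1}=u(\lambda^k)$. Since $K$ is self-dual, Moreau's decomposition gives
$$\lambda^k=\Pr\nolimits_K\big(\hat\lambda^k-\tau(C\hat u^k-d)\big),\qquad \langle\lambda^k,\sigma^k\rangle=0 .$$

Replacing $(C,d,\sigma,\lambda)$ by $(\sqrt\tau C,\sqrt\tau d,\sqrt\tau\sigma,\lambda/\sqrt\tau)$ changes neither $u$ nor the dual values. We therefore take $\tau=1$ in the proofs.

Put $A=(2H)^{-1/2}C^T$, so that $A^TA\preceq I$. Expanding $D$ at $\lambda^\star$ gives, for $\lambda\in K$,
$$F(\lambda):=D(\lambda^\star)-D(\lambda)=\tfrac12|A(\lambda-\lambda^\star)|^2+\langle\sigma^\star,\lambda\rangle\ \ge\ \lambda_{\min}(H)\,|u(\lambda)-u^\star|^2. \tag{1}$$
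Hence $\Lambda=\mathcal F_0\cap(\lambda^\star+\ker A)$, where $\mathcal F_0=K\cap(\sigma^\star)^\perp$.

## 3. COMPLEXITY BOUNDS OF FAMA FOR MPC

### 3.1 Notation

The cone $K$ is the cone of squares of a Euclidean Jordan algebra. Orthogonal idempotents $e_1,\dots,e_n$ that sum to the identity give an orthogonal *Peirce decomposition* $x=\sum_{j\le l}x_{jl}$, with $x_{jl}=x_{lj}\in V_{jl}$ (Faraut and Korányi [1994], Chapter IV).

For a matrix factor, this is a partition into blocks in a suitable orthonormal basis. A second-order cone factor either lies in one diagonal block, or has the form $\{2x_{jj}x_{ll}\ge|x_{jl}|^2,\ x_{jj},x_{ll}\ge0\}$ with scalar diagonal blocks.

We use four standard facts. Each holds in every factor of $K$ separately.

- **(P0)** For $y\in K$ there is a two-block decomposition with $y\in\operatorname{ri}(K\cap V_{22})$. Then $K\cap y^\perp=K\cap V_{11}$, and this face is again a cone of the same kind in $V_{11}$.
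- **(P1)** If $x\in K$, then $x_{jj}\in K$ and $|x_{jl}|^2\lesssim|x_{jj}||x_{ll}|$.
- **(P2)** For fixed $y\in\operatorname{ri}(K\cap V_{jj})$ and all $x\in K$, $|x_{jj}|\lesssim\langle y,x\rangle$.
- **(P3)** If $x,y\in K$ are orthogonal, then $2\langle x_{jj},y_{jj}\rangle+\sum_{l\ne j}\langle x_{jl},y_{jl}\rangle=0$.

The last identity is $\langle x,e_j\circ y\rangle=\langle x\circ y,e_j\rangle=0$.

**Definition 3.1.** A reduction step replaces $\mathcal F_j$ by $\mathcal F_{j+1}=\mathcal F_j\cap y_j^\perp$, where $y_j\in\mathcal F_j^*\cap\operatorname{range}(C)\cap(\lambda^\star)^\perp$. The *singularity degree* $s$ is the least number of steps after which some point of $\Lambda$ has its components in the relative interiors of all nonpolyhedral factors of $\mathcal F_s$.

This is the quantity $d_{\rm PPS}$ of Lourenço [2021]. By Proposition 5 there, it is finite. If there are no semidefinite factors, it is at most the number of second-order cones with $\sigma_i^\star=0$.

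### 3.2 Growth and flatness of the dual function

The first lemma is the error bound of Sturm [2000] and Lourenço [2021]. We recall its proof in our notation.

**Lemma 3.2.** On bounded subsets of $K$, $\operatorname{dist}(\lambda,\Lambda)^{2^{s+1}}\lesssim F(\lambda)$.

*Proof.* Put $\varepsilon=F(\lambda)^{1/2}$. By (1), the distance of $\lambda$ to $\lambda^\star+\ker A$ and all the numbers $\langle y_j,\lambda\rangle$ are $O(\varepsilon)$. By (P0)–(P2), $\operatorname{dist}(\lambda,\mathcal F_0)\lesssim\varepsilon$. The same facts, applied within $\mathcal F_j$ to $\Pr_{\mathcal F_j}(\lambda)$, give inductively $\operatorname{dist}(\lambda,\mathcal F_{j+1})\lesssim\varepsilon^{2^{-j-1}}$.

The interior condition in Definition 3.1 implies that, on bounded sets, $\operatorname{dist}(\lambda,\Lambda)\lesssim\operatorname{dist}(\lambda,\mathcal F_s)+\operatorname{dist}(\lambda,\lambda^\star+\ker A)$ (Bauschke et al. [1999]). ∎

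From now on $p=\max\{4,2^{s+1}\}$. Consider an orthogonal pair $\lambda,\sigma\in K$, with $\lambda$ in a bounded set, and define
$$\mu=\Pr\nolimits_\Lambda(\lambda),\quad \Delta=\lambda-\mu,\quad r=A\Delta,\quad \zeta=\langle\sigma^\star,\lambda\rangle,\quad \varepsilon=F(\lambda)^{1/2},$$
$$\delta=\sigma-\sigma^\star,\qquad g=A^Tr-\delta .$$
Then $\varepsilon^2=\frac12|r|^2+\zeta$ and $|\Delta|\lesssim\varepsilon^{2/p}$. The vector $g$ is a subgradient at $\lambda$ of $F$ restricted to $K$, and
$$\langle g,\lambda-\nu\rangle=|r|^2+\zeta+\langle\sigma,\nu\rangle\qquad\text{for all }\nu\in\Lambda. \tag{2}$$

Convexity gives $F\le\langle g,\Delta\rangle$. The next two lemmas show that, up to error terms, the left side can be multiplied by 2, and by 4 if $s\le1$.

**Lemma 3.3.** $2F(\lambda)-\langle g,\Delta\rangle\lesssim|g|^2+\varepsilon^{2+2/p}$.

*Proof.* The claim is immediate if $|g|>\varepsilon$ or if $\varepsilon$ exceeds a fixed positive constant. So assume that $|g|\le\varepsilon$ and that $\varepsilon$ is small. Then $|\delta|\lesssim\varepsilon$. By (2), the left side of the claim equals $\zeta-\langle\sigma,\mu\rangle$.

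Apply (P0) to $\sigma^\star$. By (P2), $|\lambda_{22}|\lesssim\varepsilon^2$, and by (P3),
$$\zeta=\langle\sigma_{22},\lambda_{22}\rangle+O(\varepsilon^3)=\langle\sigma_{11},\lambda_{11}\rangle+O(\varepsilon^3).$$

Since $\sigma_{22}$ is close to $\sigma^\star$, it has a bounded inverse in its block. Define $Z\in V_{11}$ as $\sigma_{12}\sigma_{22}^{-1}\sigma_{12}^T$ in a matrix factor and as $|\sigma_{12}|^2/(2\sigma_{22})$ in a second-order cone factor. Put $Z=0$ in factors that lie in a single diagonal block. Then $|Z|\lesssim\varepsilon^2$, because $\sigma_{12}=\delta_{12}$.

By the Schur complement criterion, both $\sigma_{11}-Z$ and $\sigma-(\sigma_{11}-Z)$ belong to $K$. Their sum is orthogonal to $\lambda$, so $\langle\sigma_{11}-Z,\lambda\rangle=0$. Moreover $\langle\sigma_{11}-Z,\mu\rangle\ge0$ and $\mu\in V_{11}$. Therefore
$$\langle\sigma_{11},\lambda_{11}\rangle-\langle\sigma,\mu\rangle\le\langle Z,\Delta\rangle\lesssim\varepsilon^{2+2/p}.\qquad∎$$

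For $s\le1$, fix a reduction step as in Definition 3.1, taking $y_0=0$ if $s=0$. Fix also $\lambda^\circ\in\operatorname{ri}\Lambda$. We single out the special case
$$\Lambda=\{\lambda^\circ\}\quad\text{and}\quad\lambda^\circ\in\operatorname{ri}\mathcal F_1. \tag{U}$$

**Lemma 3.4.** Let $s\le1$ and $S=\langle\sigma,\lambda^\circ\rangle$. For every $\kappa\ge1$, with a constant independent of $\kappa$,
$$4F(\lambda)-\langle g,\Delta\rangle\lesssim|g|^2+\varepsilon^{9/4}+\frac{\varepsilon^2}{\kappa}+\kappa^M\varepsilon^{3/4}|g|+\kappa^{2M+1}\varepsilon^{1/2}S. \tag{3}$$
Under (U), the right side can be replaced by $|g|^2+\varepsilon^{9/4}+\varepsilon|g|$.

*Proof.* As before, we may assume $|g|\le\varepsilon$ and $0<\varepsilon\le1$. Then $|\delta|\lesssim\varepsilon$, $S=\langle\delta,\lambda^\circ\rangle\lesssim\varepsilon$ and $|\Delta|\lesssim\varepsilon^{1/2}$.

*Step 1: sizes of the blocks.* Applying (P0) twice gives a three-block decomposition in which $\mathcal F_1=K\cap V_{11}$ and $\sigma^\star\in\operatorname{ri}(K\cap V_{33})$. The projection of $y_0$ onto $\operatorname{span}\mathcal F_0=V_{11}+V_{12}+V_{22}$ lies in $\operatorname{ri}(K\cap V_{22})$.

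By (P1) and (P2), $|\lambda_{33}|\lesssim\varepsilon^2$ and $|\lambda_{13}|,|\lambda_{23}|\lesssim\varepsilon$. Since $\langle y_0,\lambda\rangle=O(\varepsilon)$, they further give $|\lambda_{22}|\lesssim\varepsilon$, and then $|\lambda_{23}|\lesssim\varepsilon^{3/2}$.

A superscript $(i)$ denotes the part in the $i$-th factor. Put $\pi_{jl}^{(i)}=\langle\sigma_{jl}^{(i)},\lambda_{jl}^{(i)}\rangle$. Then
$$\pi_{22}^{(i)}=O(\varepsilon^2),\qquad \pi_{23}^{(i)}=O(\varepsilon^{5/2}),\qquad \pi_{33}^{(i)}=\zeta^{(i)}+O(\varepsilon^3).$$
The three identities (P3) yield
$$\pi_{13}^{(i)}=-2\zeta^{(i)}+O(\varepsilon^{5/2}),\qquad \pi_{12}^{(i)}=-2\pi_{11}^{(i)}-\pi_{13}^{(i)},\qquad 0\le\pi_{11}^{(i)}\lesssim\varepsilon^2. \tag{4}$$

Let $J$ be the set of factors in which $\lambda^\circ$ is not in the relative interior of the corresponding factor of $\mathcal F_1$. For $i\notin J$, (P1) and (P2) give
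$$|\sigma_{11}^{(i)}|\lesssim S,\qquad|\sigma_{12}^{(i)}|\lesssim\sqrt{\varepsilon S}. \tag{5}$$
For $i\in J$, Definition 3.1 and $\lambda^\circ\in\operatorname{ri}\Lambda$ imply that the factor of $\mathcal F_1$ is a half-line and that all multipliers vanish in it. Hence $\ell_i:=|\lambda_{11}^{(i)}|\le|\Delta|\lesssim\varepsilon^{1/2}$. By (P1) and (4),
$$|\lambda_{12}^{(i)}|\lesssim\varepsilon^{3/4},\qquad \zeta^{(i)}\lesssim\varepsilon|\lambda_{13}^{(i)}|+\varepsilon^{5/2}\lesssim\varepsilon^{9/4},\qquad \ell_i|\sigma_{11}^{(i)}|\lesssim\varepsilon^2. \tag{6}$$

*Step 2: separation of scales.* Among the numbers $t=\kappa^j\varepsilon^{3/4}$, $0\le j\le|J|$, choose one for which no $\ell_i$ lies in $(t,\kappa t]$. Let $\Pi$ be the orthogonal projection that deletes

- the blocks 11 and 12 of the factors $i\notin J$, and
- the block 11 of the factors $i\in J$ with $\ell_i>\kappa t$.

Then $\Pi\mu=0$, and Step 1 gives
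$$|\Pi\lambda|\lesssim t,\qquad \eta:=|g|+|(I-\Pi)\delta|\lesssim|g|+\sqrt{\varepsilon S}+\frac{\varepsilon^2}{\kappa t}. \tag{7}$$

Since $A^Tr=\delta+g$, we have $|(I-\Pi)A^Tr|\le\eta$. Let $r'$ be the projection of $r$ onto the kernel of $(I-\Pi)A^T$. Only finitely many $\Pi$ can occur, so $|r-r'|\lesssim\eta$. Using $t\ge\varepsilon$, we obtain
$$|r|^2=\langle A^Tr',\Delta\rangle+O(\eta\varepsilon)=\langle A^Tr',\Pi\lambda\rangle+O(\eta\varepsilon)=\langle\delta,\Pi\lambda\rangle+O(\eta t).$$

*Step 3: complementarity.* From $\langle\sigma,\lambda\rangle=0$ and (4)–(6),
$$\begin{aligned}\langle\delta,\Pi\lambda\rangle&=-\zeta-\langle\sigma,(I-\Pi)\lambda\rangle\le-\zeta+\sum_{i\notin J}\big(\pi_{11}^{(i)}+\pi_{13}^{(i)}\big)\\&=-3\zeta+\langle\sigma,\mu\rangle+O(\varepsilon^{9/4}+S|\Delta|).\end{aligned}$$
Together with (2) and Step 2, this gives
$$4F-\langle g,\Delta\rangle=|r|^2+3\zeta-\langle\sigma,\mu\rangle\lesssim\eta t+\varepsilon^{9/4}+\varepsilon^{1/2}S. \tag{8}$$
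Now (3) follows from (7), from $t\le\kappa^M\varepsilon^{3/4}$, and from
$$\kappa^M\varepsilon^{5/4}S^{1/2}\le\varepsilon^2/\kappa+\kappa^{2M+1}\varepsilon^{1/2}S .$$

Under (U) the set $J$ is empty. We may then take $t=\varepsilon$ and omit the last term of (7). If $S\ge4\varepsilon^2$, the left side of (8) is nonpositive by (2), since $\mu=\lambda^\circ$. Otherwise $\eta\lesssim|g|+\varepsilon^{3/2}$, and (8) gives the claim. ∎

### 3.3 Complexity bounds

Let $F_k,\mu_k,\Delta_k,g_k,\varepsilon_k,S_k$ be the quantities above for the pair $(\lambda^k,\sigma^k)$. Put $W=I-A^TA\succeq0$, with seminorm $\|x\|^2=x^TWx$, and
$$v_k=\lambda^k-\lambda^{k-1},\quad T_k=\tfrac12\|v_k\|^2,\quad E_k=F_k+T_k,\quad\chi_k=\Delta_k^TWv_k,$$
$$z_k=\lambda^k+(\alpha_k-1)v_k,\qquad \mathcal V_k(\nu)=\alpha_k^2F_k+\tfrac12\|z_k-\nu\|^2 .$$
Here $v_0=0$, $\beta_0=0$ and $\alpha_0^2=\alpha_1^2-\alpha_1$. Inequality (11) below is the estimate of Beck and Teboulle [2009] with one more term retained.

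**Lemma 3.5.** For all $\nu\in\Lambda$,
$$E_{k+1}+\tfrac12|g_{k+1}|^2\le F_k+\beta_k^2T_k, \tag{9}$$
$$\chi_{k+1}+\langle g_{k+1},\Delta_{k+1}\rangle\le\beta_k\chi_k+T_{k+1}+\beta_k^2T_k, \tag{10}$$
$$\mathcal V_k(\nu)+\alpha_k\langle\sigma^k,\nu\rangle\le\mathcal V_{k-1}(\nu). \tag{11}$$
Inequality (9) holds for arbitrary values of $\beta_k$. Uniformly for bounded $\lambda^0$, the sequences $|\lambda^k|$ and $\|z_k\|$ are bounded and $E_k\lesssim k^{-2}$.

*Proof.* Put $a_k=\hat\lambda^k-\lambda^k$. Step 3 of Algorithm 1 reads $a_k=A^TA(\hat\lambda^k-\lambda^\star)+\sigma^\star-\sigma^k$. Thus $g_k=Wa_k$ and $|g_k|\le\|a_k\|$. The subgradient inequality gives $\langle g_k,v_k\rangle\ge F_k-F_{k-1}$. Taking the squared seminorm of $\beta_kv_k=v_{k+1}+a_{k+1}$ now proves (9).

The map $I-\Pr_\Lambda$ is nonexpansive, and $A(\Delta_{k+1}-\Delta_k)=Av_{k+1}$. Hence $\|\Delta_{k+1}-\Delta_k\|\le\|v_{k+1}\|$. The left side of (10) equals $\beta_k\Delta_{k+1}^TWv_k$, which is at most $\beta_k\chi_k+\beta_k\|v_{k+1}\|\|v_k\|$. This proves (10).

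Next, $z_{k-1}=z_k+\alpha_ka_k$, so
$$\tfrac12\|z_{k-1}-\nu\|^2\ge\tfrac12\|z_k-\nu\|^2+\alpha_k\langle g_k,z_k-\nu\rangle .$$
By (2), the last inner product is at least $F_k+\langle\sigma^k,\nu\rangle+(\alpha_k-1)(F_k-F_{k-1})$. Since $\alpha_k^2-\alpha_k=\alpha_{k-1}^2$, we obtain (11).

Consequently $\alpha_k^2F_k$ and $\|z_k\|$ are bounded. The point $\lambda^k$ is a convex combination of $\lambda^{k-1}$ and $z_k$, and $|\lambda^k-\lambda^\star|^2\le\|\lambda^k-\lambda^\star\|^2+2F_k$. So $|\lambda^k|$ is bounded. Finally, $\alpha_kv_k=z_k-\lambda^{k-1}$ and $\alpha_k\ge k/2$ give $E_k\lesssim k^{-2}$. ∎

**Theorem 3.6.** Consider Problem 2.1 under Assumption 2.2, with singularity degree $s$. Fix $\tau$ and $\alpha_1$ as in Algorithm 1, and let $R>0$. There is a constant $B$ such that, for all $\lambda^0\in K$ with $|\lambda^0|\le R$ and all $k\ge2$,
$$\lambda_{\min}(H)\,|u^{k+1}-u^\star|^2\le D(\lambda^\star)-D(\lambda^k)\le\begin{cases}B\,k^{-2-2/(2^s-1)}&\text{if }s\ge2,\\ B\,k^{-4}(\log k)^{8M+8}&\text{if }s\le1,\\ B\,k^{-4}&\text{if }s\le1\text{ and (U) holds.}\end{cases}$$

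*Proof.* The first inequality is (1). We prove the second one with $E_k$ in place of $F_k$.

*Step 1: a Lyapunov inequality.* Take $(\gamma,b,q)=(2,\frac32,3)$ if $s\ge2$, and $(\gamma,b,q)=(4,1,4)$ if $s\le1$. In both cases $q=b\gamma=6-2b$. Define
$$U_k=E_k+\frac bk(\chi_k+\gamma F_k-T_k),\qquad Y_k=k^qU_k,\qquad G_k=\gamma F_k-\langle g_k,\Delta_k\rangle .$$
Adding $b/(k+1)$ times (10) to (9) gives
$$U_{k+1}\le F_k+\beta_k^2\Big(1+\frac b{k+1}\Big)T_k+\frac{b\beta_k}{k+1}\chi_k+\frac{b\,G_{k+1}}{k+1}-\tfrac12|g_{k+1}|^2 .$$

Since $\alpha_{k+1}-\alpha_k=\frac12+O(1/k)$, we have $\beta_k=1-3/k+O(k^{-3/2})$. Thus the coefficients of $F_k$, $T_k$ and $b\chi_k/k$ on the right are, up to $O(k^{-3/2})$,
$$1,\qquad 1-(6-b)/k,\qquad 1-4/k .$$
In $(k/(k+1))^qU_k$ they are $1$, $1-(6-b)/k$ and $1-q/k$, to the same accuracy. Therefore
$$\begin{aligned}Y_{k+1}-Y_k\le{}&Bk^{q-3/2}\big(E_k+|\chi_k|/k\big)+B(4-q)k^{q-2}|\chi_k|\\&+b(k+1)^{q-1}G_{k+1}-\tfrac12(k+1)^q|g_{k+1}|^2 .\end{aligned} \tag{12}$$

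Put $\omega=2p/(p-2)$ and $\theta=\frac12+\frac1p<1$, so that $\omega(1-\theta)=1$. Fix $n\ge2$ and let
$$X=1+\max_{1\le k\le n}k^\omega E_k .$$
Lemma 3.2 gives $|\chi_k|\lesssim E_k^\theta$. Hence, for $k\le n$,
$$|\chi_k|/k\lesssim k^{-\omega}X^\theta,\qquad k^\omega E_k\le k^{\omega-q}Y_k+B(X/k+X^\theta). \tag{13}$$
Below, $k_0$ is a large fixed index. Constants $B$ do not depend on $k_0$, $n$ or $\kappa$, while $B_0$ may depend on $k_0$. By Lemma 3.5, $k^\omega E_k$ and $|Y_k|$ are at most $B_0$ for $k\le k_0$.

*Step 2: the case $s\ge2$.* Here $p\ge8$ and $\omega=2+2/(2^s-1)<3=q$. Lemmas 3.3 and 3.5 give $G_k\lesssim|g_k|^2+k^{-2/p}F_k$. For $k\ge k_0$, the negative term in (12) absorbs the contribution of $|g_{k+1}|^2$. Hence
$$Y_{k+1}-Y_k\le Bk^{2-\omega}\big(k_0^{-2/p}X+X^\theta\big)\qquad(k_0\le k<n).$$
Sum these inequalities and use $\sum_{j<k}j^{2-\omega}\lesssim k^{3-\omega}$. Inserting the result in (13) and maximizing over $k\le n$ gives
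$$X\le B_0+Bk_0^{-2/p}X+BX^\theta .$$
Choose $k_0$ so that $Bk_0^{-2/p}\le\frac12$. Since $\theta<1$, $X$ is bounded independently of $n$.

*Step 3: the sum of the $S_k$ when $s\le1$.* Now $p=\omega=q=4$ and $\theta=\frac34$. Let $k\le n$. By (11) and Lemma 3.2,
$$\mathcal V_{2k}(\mu_k)\le\mathcal V_k(\mu_k)\lesssim k^2E_k+|\Delta_k|^2\lesssim X/k^2 .$$
Thus $\|z_{2k}-z_k\|\lesssim X^{1/2}/k$. Since $\alpha_k^2F_k$ is bounded, we also have $\alpha_k^2F_k\lesssim(\alpha_k^2F_k)^{1/2}\lesssim X^{1/2}/k$.

Apply (11) again, now with $\nu=\lambda^\circ$, and use the boundedness of $\|z_j\|$:
$$\sum_{k<j\le2k}\alpha_jS_j\le\mathcal V_k(\lambda^\circ)-\mathcal V_{2k}(\lambda^\circ)\le\alpha_k^2F_k+B\|z_{2k}-z_k\|\lesssim X^{1/2}/k .$$
Multiplying by $k$ and summing over $k=1,2,4,\dots$ up to $n$ yields
$$\sum_{j=2}^nj^2S_j\lesssim X^{1/2}\log n. \tag{14}$$

*Step 4: conclusion for $s\le1$.* For $k_0<j\le n$ we have both $\varepsilon_j\le X^{1/2}j^{-2}$ and $\varepsilon_j\lesssim1/j$. By Young's inequality,
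$$B\kappa^Mj^3\varepsilon_j^{3/4}|g_j|\le\tfrac14j^4|g_j|^2+B^2\kappa^{2M}X^{3/4}/j .$$
So, for large $k_0$, (3) gives
$$j^3G_j-\tfrac12j^4|g_j|^2\lesssim\frac X{j^{5/4}}+\frac X{\kappa j}+\frac{\kappa^{2M}X^{3/4}}j+\kappa^{2M+1}X^{1/4}j^2S_j .$$
The first line of the right side of (12) is now $O(k^{-3/2}X)$. Summing (12) and using (13) and (14), we find
$$X\le B_0+Bk_0^{-1/4}X+B\log n\,\big(X/\kappa+\kappa^{2M+1}X^{3/4}\big),$$
where we may take $B\ge1$. Choose $k_0$ with $Bk_0^{-1/4}\le\frac14$, and $\kappa=4B\log n$. Then $X\lesssim(\log n)^{2M+2}X^{3/4}$, that is, $X\lesssim(\log n)^{8M+8}$.

Under (U), the last assertion of Lemma 3.4 and Young's inequality give $j^3G_j-\frac12j^4|g_j|^2\lesssim Xj^{-5/4}$. Hence $X\le B_0+Bk_0^{-1/4}X+BX^{3/4}$, and $X$ is bounded. ∎

**Remark 3.7.** We have $|v_k|^2=2T_k+|Av_k|^2\lesssim E_k+F_{k-1}$. So the dual sequence has finite length. For $s\ge1$ it converges to a multiplier at the rate $k^{-1/(2^s-1)}$, up to a power of $\log k$ if $s=1$.

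**Remark 3.8.** The flatness condition $\gamma F\le\langle\nabla F,\Delta\rangle$, and energies related to $U_k$, come from Su et al. [2016], Aujol et al. [2019] and Apidopoulos et al. [2021], where flatness is a hypothesis. Measuring the energy from the projection onto the solution set follows Aujol et al. [2024]. The new steps are Lemmas 3.3 and 3.4, which derive approximate flatness from complementarity, and the control of their error terms.

**Remark 3.9.** For $s=0$, which includes polytopic and ellipsoidal constraints, Lemma 3.2 gives quadratic growth. This is the setting of Liu et al. [2020], and we claim no improvement or sharpness there.

## 4. EXTRAPOLATION

Section 5 shows that tuning the momentum cannot improve the exponent for $s\ge1$. A different use of the same steps does. The idea is to compute a few points on a regularization path, where the iteration contracts, and to extrapolate to the end of the path.

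For $\rho>0$, let $\Phi_\rho$ consist of Steps 1–3 of Algorithm 1 followed by a scaling:
$$\Phi_\rho(\lambda)=\frac1{1+\rho}\Pr\nolimits_K\big(\lambda-\tau(Cu(\lambda)-d)\big).$$

**Algorithm 2.** Given a budget $k$, and $\lambda^0,\tau,\alpha_1$ as in Algorithm 1:

1. Run $\lceil k/2\rceil$ iterations of Algorithm 1. The last dual iterate is the first candidate.
2. For $Q=1,2,\dots$, let $n$ be the largest integer with $5n(n+1)12^Q\le2^{-Q}\lfloor k/2\rfloor$. Leave the loop if $n=0$. Otherwise:
   - For $j=0,\dots,n$, put $\xi_j=(n+j)/(12n)$ and $\rho_j=\xi_j^Q$. Apply $\Phi_{\rho_j}$ to $\lambda^0$ a total of $5n\,12^Q$ times, and call the result $\tilde\lambda_j$.
   - Add the candidate $\Pr_K\big(\sum_jw_j\tilde\lambda_j\big)$, where $w_j=\prod_{i\ne j}\frac{n+i}{i-j}$ and $i$ runs over $0,\dots,n$.
3. Return the candidate $\bar\lambda$ with the largest value of $D$, together with $u(\bar\lambda)$.

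The algorithm uses at most $k$ iterations, plus $O(\log k)$ further projections and evaluations of $D$. It stores a fixed number of vectors and needs no knowledge of $s$ or of any growth constant.

**Theorem 4.1.** Consider Problem 2.1 under Assumption 2.2, and fix $\tau$, $\alpha_1$ and $R>0$. There are constants $B,c>0$ such that, for all $\lambda^0\in K$ with $|\lambda^0|\le R$ and all $k\ge1$, Algorithm 2 satisfies
$$\lambda_{\min}(H)\,|u(\bar\lambda)-u^\star|^2\le D(\lambda^\star)-D(\bar\lambda)\le\min\big\{F(\lambda^{\lceil k/2\rceil}),\ Be^{-c\sqrt k}\big\}.$$

*Proof.* Only the exponential bound needs proof. Since $0\preceq W\preceq I$, the map $\Phi_\rho$ is a contraction with factor $1/(1+\rho)$. By the optimality conditions, its fixed point $\lambda(\rho)$ minimizes $F+\frac\rho2|\cdot|^2$ over $K$. In particular,
$$|\lambda(\rho)|\le|\lambda^\star|,\qquad F(\lambda(\rho))\le\rho|\lambda^\star|^2/2 .$$

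The graph of $\lambda(\cdot)$ is semialgebraic. A bounded semialgebraic function of one variable is given near $0^+$ by a convergent Puiseux series with nonnegative exponents (see Bochnak et al. [1998]). Thus there are an integer $Q_0\ge1$ and $\rho_0>0$ such that
$$\lambda(\rho)=\sum_{i\ge0}b_i\rho^{i/Q_0}\qquad(0<\rho\le\rho_0),$$
with absolute convergence. Letting $\rho\to0$ shows $b_0\in\Lambda$.

Fix a multiple $Q$ of $Q_0$ with $2^{-Q}<\rho_0$. The function $\varphi(\xi)=\sum_ib_i\xi^{iQ/Q_0}$ is holomorphic on a neighborhood of the disc $|\xi|\le\frac12$. It satisfies $\varphi(0)=b_0$ and $\varphi(\xi_j)=\lambda(\rho_j)$. For large $k$ the algorithm reaches this $Q$, with $n\ge c'\sqrt k$ for some $c'>0$.

The $w_j$ are the Lagrange weights for evaluation at $0$ from the nodes $\xi_j\in[\frac1{12},\frac16]$. Hermite's remainder formula on the circle $|\xi|=\frac12$ gives
$$\Big|b_0-\sum_jw_j\lambda(\rho_j)\Big|\le\max_{|\xi|=1/2}|\varphi(\xi)|\ \prod_{j=0}^n\frac{\xi_j}{\frac12-\xi_j}\lesssim2^{-n}.$$

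The weights satisfy
$$\sum_j|w_j|\le\sum_j\frac{(2n)^n}{j!\,(n-j)!}=\frac{(4n)^n}{n!}\le11^n .$$
Since $\rho_j\ge12^{-Q}$, Bernoulli's inequality gives $(1+\rho_j)^{12^Q}\ge2$. Hence $|\tilde\lambda_j-\lambda(\rho_j)|\le32^{-n}(R+|\lambda^\star|)$.

It follows that $|\sum_jw_j\tilde\lambda_j-b_0|\lesssim2^{-n}$, and projection onto $K$ does not increase this distance. As $F$ is Lipschitz on bounded sets and $F(b_0)=0$, this candidate has gap $O(2^{-n})$. The returned point is at least as good. The finitely many remaining values of $k$ are covered by enlarging $B$. ∎

**Remark 4.2.** Extrapolation in a regularization parameter is Richardson's idea; see Bach [2021]. The use of fractional powers at a singular endpoint comes from Morgan et al. [1992]. The closest complexity result we know is that of Davis et al. [2024], who obtain a local $O(\log^2(1/\epsilon))$ count of gradient steps for smooth functions with fourth-order growth. Theorem 4.1 gives this count globally, with conic constraints and for every singularity degree.

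The constant $c$ can be very small, so the result is asymptotic. Interior-point and cutting-plane methods converge linearly, but they need on-line matrix factorizations or updates.

## 5. WORST-CASE EXAMPLE

The following problem places a chain of squarings, as in the examples of Sturm [2000], along the MPC horizon. Let
$$\mathcal Q=\{y\in\mathbb R^3:2y_1y_3\ge y_2^2,\ y_1,y_3\ge0\},$$
which is a second-order cone in rotated coordinates. With scalar state $x_t$, inputs $(a_t,b_t)$ and $x_0=0$, consider
$$\min\sum_{t=0}^{N-1}\big(\tfrac12a_t^2+a_t+\tfrac12b_t^2\big)\quad\text{s.t.}\quad x_{t+1}=-b_t,\quad(a_t,x_t,b_t)\in\mathcal Q. \tag{15}$$
The problem is strictly feasible, with $H=\frac12I$, $u^\star=0$ and $\sigma^\star=0$.

**Theorem 5.1.** Problem (15) has singularity degree $s=N$, and satisfies (U) if $N=1$. Fix $\tau>0$ with $\tau L\le1$. There are $c,R>0$ with the following property. For each $k\ge1$ there is $\lambda^0\in K$ with $|\lambda^0|\le R$ such that Algorithm 1, run with any coefficients $\beta_j\in[0,1]$, satisfies
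$$\tfrac12|u^{k+1}-u^\star|^2=D(\lambda^\star)-D(\lambda^k)\ge c\,k^{-2-2/(2^N-1)} .$$
The coefficients may be chosen adaptively, so rules that restart by resetting the momentum are included.

*Proof.* Write $\lambda_t=(\lambda_{t,1},\lambda_{t,2},\lambda_{t,3})$ and put $\lambda_{N,2}=0$. Then
$$F(\lambda)=\tfrac12|u(\lambda)|^2=\tfrac12\sum_{t=0}^{N-1}\big[(\lambda_{t,1}-1)^2+(\lambda_{t,3}-\lambda_{t+1,2})^2\big].$$
Backward induction on $t$ shows that the only multiplier is $\lambda_t^\star=(1,0,0)$.

For $0<\eta\le1$, take
$$\lambda_t^0=\big(1,\ 2\eta^{2^t},\ 2\eta^{2^{t+1}}\big)\in\mathcal Q .$$
These points are bounded, $|\lambda^0-\lambda^\star|\ge2\eta$, and $F(\lambda^0)=2\eta^p$ with $p=2^{N+1}$. Lemma 3.2 forces $s\ge N$. Since there are $N$ cones, $s=N$. For $N=1$, the vector $y_0=(0,0,1)$ exposes the ray through $\lambda^\star$, so (U) holds.

By (9), $E_j\le F(\lambda^0)$ for all $j$, whatever the coefficients. The inequality in Remark 3.7 then gives
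$$|\lambda^k-\lambda^0|\le Bk\eta^{p/2},$$
where $B$ absorbs the rescaling to $\tau=1$. Choose $\eta=c_0k^{-2/(p-2)}$, with $c_0\le1$ so small that the right side is at most $\eta$. Then $\lambda^k$ is bounded and $|\lambda^k-\lambda^\star|\ge\eta$. By Lemma 3.2, $F(\lambda^k)\gtrsim\eta^p=c_0^pk^{-2p/(p-2)}$, which is the claim. ∎

Theorems 3.6 and 5.1 together show that, for every $N\ge1$, the worst-case gap of FAMA on (15) over $|\lambda^0|\le R$ has the exact order $k^{-2-2/(2^N-1)}$.

## 6. CONCLUSION

For conic MPC problems with a positive definite cost and a Lagrange multiplier, the worst-case exponent of FAMA at singularity degree $s\ge1$ is $2+2/(2^s-1)$. It takes the values $4,\ 8/3,\ 16/7,\dots$, and restarts cannot improve it uniformly over starting points. Extrapolation gives root-exponential convergence with the same basic steps.

The constants are not explicit, and they are not claimed to be uniform in the initial state of the plant. The explicit bounds of Pu et al. [2014] therefore remain the tool for off-line certification. We do not know whether a logarithmic factor is needed when $s=1$ and (U) fails.
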